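# Lower Bounds for Flow Matching with Regular Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic samplers based on flow matching integrate a learned velocity field, and errors in this field can grow along the flow. For λ-regular data, Benton, Deligiannidis and Doucet bounded the resulting Wasserstein error by a power of the $L^2$ error $\varepsilon$. For the probability flow ODE their exponent is $1/(\lambda+1)$, and they left open how much of the dependence on $\lambda$ comes from the proof. We show that almost none of it does. For every $\lambda>2$ and $\theta>1/(\lambda-1)$, we construct one λ-regular distribution, in one fixed dimension, for which a velocity field in their Lipschitz class with uniform error $\varepsilon$ can incur Wasserstein error $\varepsilon^\theta$. This holds for all small $\varepsilon$, wherever the sampler is stopped. The exponent $1/\lambda$ is attainable, so the reciprocal of the optimal exponent lies between $\lambda-1$ and $\lambda$. All of the amplification is performed by the exact flow.

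## 1 Introduction

Flow matching (Lipman et al., 2023; Albergo & Vanden-Eijnden, 2023) and the probability flow ODE (Song et al., 2021) produce samples by solving an ODE with a learned velocity. Training controls the $L^2$ error $\varepsilon$ of that velocity, and one would like to know what this implies about the samples.

Benton, Deligiannidis and Doucet (2024), referred to below as BDD, answered this for *λ-regular* data. These are distributions whose posterior covariance under Gaussian noise is always at most $\lambda$ times the noise variance. Their guarantees are of order $\varepsilon^{1/(2\lambda+1)}$ for general interpolants and $\varepsilon^{1/(\lambda+1)}$ for the probability flow ODE, so the training accuracy they require is exponential in $\lambda$. In their conclusion they point out that Grönwall's inequality is lossy unless perturbations stay aligned with the leading eigenvectors of the velocity gradient. They see no reason for such alignment and ask for it to be quantified.

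One unstable trajectory does not settle this question, because typically very little mass follows it. To limit the exponent of $\varepsilon$, a substantial set of trajectories must expand at almost the maximal rate through arbitrarily many noise scales, while the covariance bound holds at every point of space.

We construct distributions with this behaviour, and the argument has two parts. First, we show that the exact flow of a λ-regular distribution can send initial points at distance $r$ to samples at distance almost $r^{1/(\lambda-1)}$, on a set whose probability is an arbitrarily small power of $r$. Second, we turn this sensitivity into an error in distribution, using a small Lipschitz change to the velocity in the early part of sampling. Neither the distribution nor its dimension depends on $\varepsilon$. An exponent above $1/(\lambda-1)$ is therefore impossible even with constants that depend arbitrarily on both.

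### 1.1 Related work

**Error bounds:** BDD refine a Grönwall bound of Albergo & Vanden-Eijnden (2023). Stronger stability is known under hypotheses that make the exact flow map Lipschitz (Stéphanovitch, 2026; Chewi et al., 2026). For stochastic samplers, Girsanov's theorem gives a linear dependence on $\varepsilon$ (Chen et al., 2023).

**Lower bounds and instability:** The closest earlier result we know is that of Li et al. (2024), who show that a smooth and uniformly small score error can cause constant total variation error for the ODE. Our learned field also makes a large change to the density through a small displacement. On its own this costs only $O(\varepsilon)$ in Wasserstein distance, and our contribution is a regular target whose flow magnifies it.

Beyler & Bach (2025) obtain explosions when the learned field is not Lipschitz, and Zhou (2026) obtains Wasserstein divergence of discretised samplers through rare tail trajectories. Sarkar (2026) computes the expansion rate at the boundary between two modes, and Chandramoorthy & de Clercq (2025) study generative dynamics through Lyapunov vectors. Mooney et al. (2024) and Gao & Jiao (2026) give examples with large posterior covariance. We know of no earlier lower bound showing that the exponent of BDD must decay with $\lambda$.

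**Techniques:** We use lacunary Riesz products (Zygmund, 2002), invariant cones (Katok & Hasselblatt, 1995) and the interpolation of densities due to Moser (1965). Encoding a real number through the iterates of an expanding map is an idea from analog coding (Chen & Wornell, 1998).

## 2 Background on flow matching with regular data

We work in the variance-exploding setting of BDD, Section 4. Let $X\sim\pi$ and $Z\sim\mathcal N(0,I_d)$ be independent, and let $p_\gamma$ be the density of $X+\gamma Z$. Given a stopping level $\gamma_1\in(0,1/2]$, put $\gamma_t=1-(1-\gamma_1)t$ and $X_t=X+\gamma_tZ$. The exact velocity and its gradient are
$$v^X(x,t)=-\gamma_t\dot\gamma_t\nabla\log p_{\gamma_t}(x),\qquad \nabla v^X(x,t)=\frac{\dot\gamma_t}{\gamma_t}\big(I-\operatorname{Cov}(Z\mid X_t=x)\big).\tag{1}$$

**Definition 1** (BDD). The distribution $\pi$ is *λ-regular* if $\|\operatorname{Cov}(X\mid X+\gamma Z=x)\|_{\rm op}\le\lambda\gamma^2$ for all $x$ and all $\gamma>0$.

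Let $\mathcal V_L$ be the class of smooth fields that are $L|\dot\gamma_t|/\gamma_t$-Lipschitz in $x$ at each time $t$. For a learned field $\hat v$, let $\hat\pi$ be the law at time $1$ of its flow started from $p_1$. BDD optimise over $\mathcal V_\lambda$. If $\int_0^1\mathbb E|\hat v-v^X|^2(X_t,t)\,dt\le\varepsilon^2$, their Theorem 1 gives
$$W_2(\hat\pi,\pi)\le\varepsilon\gamma_1^{-L}+\sqrt d\,\gamma_1\qquad\text{for }\hat v\in\mathcal V_L.\tag{2}$$
The proof of (2) does not need bounded support. The best choice of $\gamma_1$ yields the exponent $1/(L+1)$.

For $\lambda\ge2$, equation (1) shows that $v^X$ already lies in $\mathcal V_{\lambda-1}$. Training over this smaller class therefore attains the exponent $1/\lambda$.

Write $T_\gamma$ for the exact flow map from noise level $1$ to level $\gamma$. For $\lambda\ge2$, (1) shows that $T_\gamma$ is $\gamma^{1-\lambda}$-Lipschitz and that its inverse is $\gamma^{-1}$-Lipschitz. Let $d_{\rm BL}$ be the distance between distributions defined by 1-Lipschitz test functions bounded by $1$, so that $d_{\rm BL}\le W_1\le W_2$.

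## 3 Main results

**Theorem 1.** *Let $\lambda>2$ and $\theta>1/(\lambda-1)$. There are a dimension $d$ and a λ-regular distribution $\pi$ on $\mathbb R^d$, with Gaussian tails, for which the following holds. For every sufficiently small $\varepsilon$ and every $\gamma_1\in(0,1/2]$, there is $\hat v\in\mathcal V_{\lambda-1}\subset\mathcal V_\lambda$ with*
$$\sup_{x,t}|\hat v(x,t)-v^X(x,t)|\le\varepsilon\qquad\text{and}\qquad W_2(\hat\pi,\pi)\ge d_{\rm BL}(\hat\pi,\pi)\ge\varepsilon^\theta.$$
*Moreover, $\hat v=v^X$ whenever $\gamma_t\le1/2$.*

Thus the best exponent valid for all λ-regular data lies in $[1/\lambda,\,1/(\lambda-1)]$ for the class $\mathcal V_{\lambda-1}$, and in $[1/(\lambda+1),\,1/(\lambda-1)]$ for the class of BDD. Theorem 1 rests on the following property of the exact flow.

**Theorem 2.** *Let $\lambda>2$, $\theta>1/(\lambda-1)$ and $\iota>0$. There is a distribution $\pi$, $\lambda'$-regular for some $\lambda'<\lambda$, for which $T=\lim_{\gamma\to0}T_\gamma$ exists and the following holds with some $c>0$. For every small $r$ there is a set $E_r$ of volume at least $r^\iota$, contained in a ball independent of $r$, such that*
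$$\operatorname{vol}\{z':|z'-z|\le r,\ |T(z')-T(z)|\ge r^\theta\}\ge cr^d\qquad\text{for all }z\in E_r.$$

The distribution is built from layers at geometrically decreasing scales. Layer $k$ carries a hidden number $w_k$, spread thinly over many coordinates. As the noise $\sigma$ falls, $w_k$ is revealed with precision proportional to $\sigma^\chi$, which costs only about $\chi$ in the regularity constant. A late digit of $w_k$ then sets the mean of $w_{k+1}$. The exact flow is thereby made to iterate a noisy expanding map.

### 3.1 Construction of the data distribution

Fix $\chi\in(1,\lambda-1)$ with $1/\chi<\theta$. Then fix $\eta>0$ and a rational $\rho>1$ such that
$$\frac{1+2\eta}{\chi-\eta}<\min(1,\theta),\qquad \eta<1,\qquad \chi_1:=\frac{\rho^{2\chi}-1}{1-\rho^{-2}}<\lambda-1.$$
This is possible because $\chi_1\to\chi$ as $\rho\downarrow1$. Note that $\chi_1\ge\chi>1$. For a large integer $J$, set $Q=\rho^J$ and
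$$\Lambda=\lceil Q^{1+2\eta}\rceil,\quad M=Q^{\chi-\eta},\quad R=(\log Q)^2,\quad \kappa=(\log Q)^{-3},\quad \epsilon=e^{-Q}.$$
Depending on $Q$, we choose in turn a large block size $n\ge e^Q$, a large number of blocks $B\ge Q$, and a small length $h_1\le\epsilon$.

In Sections 3.1–3.4, $C$ denotes constants depending only on $\lambda,\chi,\eta,\rho$, and $o(1)$ refers to $Q\to\infty$. A quantity is *negligible*, written $\operatorname{negl}$, if it is $O(Q^{-A})$ for every $A$. All of these bounds are uniform in position, noise level and layer. Constants $c>0$ may depend on the whole construction.

From now until the end of Section 3.4, a dot denotes differentiation in $u=\log(1/\sigma)$. We write $P_\sigma$ for convolution with $\mathcal N(0,\sigma^2I)$.

**The signal.** Let $\mathcal Q=\{1,\rho,\dots,\rho^J\}$. Define $a(\sigma)\in\mathbb R^{\mathcal Q}$ by
$$a^{(q)}(\sigma)=(1-\rho^{-2})^{1/2}q^\chi e^{-q^2\sigma^2/2},\qquad V=|a|^2,\qquad V_*=V(0)\asymp Q^{2\chi}.$$
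Then $\dot a^{(q)}=\sigma^2q^2a^{(q)}$.

**Lemma 1.** *For all $\sigma$, we have $\langle a,\dot a\rangle\le\chi_1(1+V)$ and $|\dot a|^2\le C(1+V)$.*

*Proof.* Put $\vartheta=1-\rho^{-2}$. The quantity $(a^{(q)})^2e^{\vartheta q^2\sigma^2}$ equals $\rho^{2\chi}(a^{(q/\rho)})^2$ for $q>1$ and is at most $\vartheta$ for $q=1$. Summing and using $e^y\ge1+y+y^2/2$ gives
$$\vartheta\langle a,\dot a\rangle+\tfrac12\vartheta^2|\dot a|^2\le(\rho^{2\chi}-1)V+\vartheta.\qquad\square$$

**One layer.** For $x\in\mathbb R^n$, let $g_\omega(x)=\sqrt{2/n}\sum_i\cos(\omega x_i)$. Let $\Omega$ be the set of nonzero numbers of the form $q$ or $|q\pm q'|$ with $q,q'\in\mathcal Q$, and put
$$G=(g_q)_{q\in\mathcal Q},\qquad \mathbf G=(g_\omega)_{\omega\in\Omega},\qquad S_\sigma=\langle a(\sigma),G\rangle.$$
These functions have a common period, since $\rho$ is rational. We have $|\nabla g_\omega|\le\sqrt2\,\omega$, and $\|\nabla^2g_\omega\|\le\epsilon$ for large $n$.

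The next lemma, proved in Appendix A, provides a layer that acts as a Gaussian observation of $w$ with precision $V(\sigma)$. A factor $\alpha$ switches the observation off at atypical points. This is what makes the covariance bound hold everywhere.

**Lemma 2.** *For large $n$ there are positive trigonometric polynomials $F(\cdot|w)$, $|w|\le R$, with the period above, mean one, a common finite spectrum and coefficients continuous in $w$. There are also functions $\alpha(x,\sigma)\in[0,1]$ and $\Gamma(x,\sigma)$, with $|\Gamma|\le|S_\sigma|$, such that $F_\sigma=P_\sigma F$ satisfies the following for all $x$, $w$ and $\sigma\ge0$.*

*(a) We have*
$$\big|\log F_\sigma-w\Gamma+\tfrac12w^2\alpha^2V\big|\le\frac\epsilon{1+\sigma},\quad |\nabla\log F_\sigma-w\alpha\nabla S_\sigma|\le\frac\epsilon{(1+\sigma)^2},\quad \|\nabla^2\log F_\sigma\|\le\frac\epsilon{(1+\sigma)^3}.$$

*(b) $\alpha^2\sigma^2|\nabla S_\sigma|^2\le\alpha^2\langle a,\dot a\rangle+\epsilon$.*

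*(c) If $|\mathbf G(x)|\le n^{1/10}$, then $\alpha=1$, $\Gamma=S_\sigma$ and $|\langle\nabla g_q,\nabla g_{q'}\rangle-q^2\mathbf 1_{q=q'}|\le\epsilon$ for $q,q'\in\mathcal Q$.*

*(d) Under the density $F_\sigma(\cdot|w)$ on a period cell, $\mathbf G$ is within Prokhorov distance $\epsilon$ of a standard Gaussian vector whose $G$-part is shifted by $wa(\sigma)$.*

**Stacking the layers.** Let $d=nB$. Split $x\in\mathbb R^d$ into $B$ blocks of size $n$, and let $x^{[k]}$ be the block numbered $k$ modulo $B$. Put
$$h_k=h_1\Lambda^{1-k},\qquad F_{k,\sigma}(x|w)=F_{\sigma/h_k}(x^{[k]}/h_k\,|\,w).$$
Likewise, $G_k,\mathbf G_k,S_k,a_k,V_k,\alpha_k,\Gamma_k$ denote the objects above evaluated at $(x^{[k]}/h_k,\sigma/h_k)$. From the definition of $a$,
$$\sigma|\nabla S_k|\le Q^C\min(\sigma/h_k,\,h_k/\sigma).\tag{3}$$

Let $w_1$ be $\mathcal N(0,1)$ conditioned on $[-R,R]$. Given $w_1,\dots,w_k$, let $w_{k+1}$ be $\mathcal N(\kappa\sin(Mw_k),1)$ conditioned on $[-R,R]$.

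Layers that share a block differ in scale by powers of the integer $\Lambda^B$. For large $B$, the products $\prod_{k\le K}F_{k,0}(x|w_k)$ therefore have mean one, and each of their Fourier coefficients is eventually constant in $K$. They converge weakly to a periodic measure $H(dx|w)$. We define
$$H=\mathbb E_w\,H(\cdot|w),\qquad H_\sigma=P_\sigma H,\qquad \pi(dx)\propto e^{-|x|^2/2}H(dx).$$

Smoothing acts on the layers almost separately, as we show in Appendix B.

**Lemma 3.** *For large $B$, the function $\mathcal E=\log H_\sigma(x|w)-\sum_k\log F_{k,\sigma}(x|w_k)$ satisfies $|\mathcal E|+\sigma|\nabla\mathcal E|+\sigma^2\|\nabla^2\mathcal E\|\le\epsilon$ everywhere.*

### 3.2 Regularity of the data distribution

Given $(x,\sigma)$, reweight the law of $(w_k)$ by $\prod_kF_{k,\sigma}(x|w_k)$. We call the result the *latent posterior*, and denote its means and covariances by $\hat w_k$ and $\Sigma_{jk}$.

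**Lemma 4.** *Under the latent posterior, $w_k$ has density $1+o(1)$ with respect to the probability measure*
$$\nu_k(dw)\propto\exp\big(\Gamma_kw-\tfrac12(1+\alpha_k^2V_k)w^2\big)\mathbf 1_{|w|\le R}\,dw.$$
*The correlation of $w_j$ and $w_k$ is at most $o(1)^{|j-k|}$ in absolute value. Furthermore,*
$$\sigma\nabla\log H_\sigma=\sigma\sum_k\alpha_k\hat w_k\nabla S_k+\operatorname{negl},\qquad \sigma^2\nabla^2\log H_\sigma=\sigma^2\sum_{j,k}\alpha_j\alpha_k\Sigma_{jk}\nabla S_j\nabla S_k^{\top}+\operatorname{negl}.\tag{4}$$

*Proof.* By Lemma 2(a), the latent posterior is a Markov chain whose one-site factors are within a factor $1+o(1)$ of $\nu_k$. Its nearest-neighbour factors lie in $[e^{-2\kappa R},e^{2\kappa R}]$, and $\kappa R=o(1)$. Integrating out the other sites shows that $(w_k,w_{k+1})$ has density $1+o(1)$ with respect to $\nu_k\otimes\nu_{k+1}$. This gives the first claim, and shows that neighbouring sites have maximal correlation $o(1)$. Maximal correlation is submultiplicative along a Markov chain, which gives the second claim.

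Since $H_\sigma=\mathbb E_wH_\sigma(\cdot|w)$, the gradient of $\log H_\sigma$ is the posterior mean of $\nabla\log H_\sigma(\cdot|w)$. Its Hessian is the posterior mean of the corresponding Hessian plus the posterior covariance of that gradient. Insert Lemmas 3 and 2(a), whose scaled derivative errors sum over the layers to $O(\epsilon)$. By Lemma 3, the true posterior has density $1+O(\epsilon)$ with respect to the latent posterior. By (3), all the random vectors involved are bounded by $Q^C/\sigma$. This proves (4). $\square$

**Proposition 1.** *The distribution $\pi$ is $(1+\chi_1+o(1))$-regular.*

*Proof.* Conditioning a Gaussian on an interval does not increase its variance (Brascamp & Lieb, 1976). Hence $\Sigma_{kk}\le(1+o(1))/(1+\alpha_k^2V_k)$. For a unit vector $e$, Lemma 4 gives
$$\sigma^2\langle e,\nabla^2\log H_\sigma\,e\rangle\le(1+o(1))\sum_k\frac{\alpha_k^2\sigma^2|\nabla S_k|^2}{1+\alpha_k^2V_k}\,|e^{[k]}|^2+\operatorname{negl}.$$
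By Lemmas 1 and 2(b), each fraction is at most $\chi_1+\epsilon$. By (3), within each block the fractions of all layers but one have a negligible sum. The right side is thus at most $\chi_1+o(1)$.

Completing the square shows that the law of $X$ given $X+\gamma Z=x$ is proportional to $e^{-|\cdot-y|^2/2\sigma^2}H$, where
$$y=\frac x{1+\gamma^2},\qquad \sigma^2=\frac{\gamma^2}{1+\gamma^2}.\tag{5}$$
Its covariance is $\sigma^2I+\sigma^4\nabla^2\log H_\sigma(y)$, and $\sigma\le\gamma$. $\square$

In the variables (5), the exact flow is
$$\dot y=\sigma^2\nabla\log H_\sigma(y)+\gamma^2y,\tag{6}$$
and the density of $y$ is proportional to $e^{-(1+\gamma^2)|y|^2/2}H_\sigma(y)$. By (3) and (4),
$$|\dot y|\le Q^C\sigma+\gamma^2|y|.\tag{7}$$
Hence $T$ exists, and $|T-T_\gamma|=O(\gamma)$ on bounded sets.

### 3.3 A large set of good trajectories

Put $\ell_k=h_k/Q$ and $\sigma_k=Q^\eta h_k$. We call the interval $[\sigma_{k+1},\sigma_k]$ of noise levels *round $k$*. We will repeatedly use
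$$\sigma_{k+1}\le Q^{-\eta}\ell_k,\qquad |\nabla S_k|\le CQ^\chi/\ell_k,\qquad |\dot a_k|\le(\sigma/\ell_k)^2|a_k|.$$
After round $k$, each entry of $a_k$ is within a factor $1-O(Q^{-2\eta})$ of its limit. Define
$$\mu_k=\frac{S_k}{1+V_k},\qquad \Psi_k=\min_{w\in\mathbb R}\big(|G_k-wa_k|^2+w^2\big)=|G_k-\mu_ka_k|^2+\mu_k^2.$$
A solution of (6) is *$K$-good* if, at level $\sigma_{K+1}$, it satisfies $|y|\le1$ and
$$|\mathbf G_k|\le Q^{\chi+1},\qquad \Psi_k\le(\log Q)^2,\qquad \cos(M\mu_k)\ge2/3\qquad(1\le k\le K).\tag{8}$$

**Lemma 5.** *An exact trajectory is $K$-good with probability at least $c\,20^{-K}$. Along a $K$-good trajectory, for $k\le K$ and $\sigma\in[\sigma_{K+1},\sigma_1]$:*

*(a) $|\mathbf G_k|\le Q^C(1+\sigma/h_k)$;*

*(b) $|\mu_k|\le C\log Q$ if $\sigma\le\sigma_k$;*

*(c) $\cos(M\mu_k)\ge3/5$ if $\sigma\le\sigma_{k+1}$.*

*Proof.* We first bound the probability, with $\sigma=\sigma_{K+1}$. On the unit ball, Lemma 3 shows that the density of $y$ is at least $c\,\mathbb E_w\prod_{k\le K}F_{k,\sigma}(y|w_k)$. Here we use that the remaining factors converge rapidly to $1$, so their product is bounded below uniformly in $K$.

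For large $Q$, with probability at least $10^{-K}$ we have $|w_k|\le1$ and $\cos(Mw_k)\ge3/4$ for all $k\le K$. Fix such a sequence. By Lemma 2(d), under the density $F_{k,\sigma}(\cdot|w_k)$ the vector $G_k-w_ka_k$ is nearly standard Gaussian in dimension $O(\log Q)$. In particular, $M|\mu_k-w_k|$ is of order $Q^{-\eta}$ in probability. The $k$-th condition in (8) therefore holds with room to spare, with probability $1-o(1)$.

On each period cell of layer $k+B$ throughout which this condition holds, replace $F_{k,\sigma}$ by its minimum over the cell. On the other cells replace it by zero. For large $B$, this minorant has mean at least $1/2$. Period cells within a block are nested, so the mean of the product of the minorants is the product of their means. For small $h_1$ the unit ball contains a full period cell of $H$, and the probability bound follows.

Part (a) follows from (7) and (8). In particular, Lemma 2(c) applies to layer $k$ when $\sigma\le\sigma_k$. For such $\sigma$, equations (4) and (6) give
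$$\dot G_k=\hat w_k\dot a_k+\mathrm{err},\qquad \int|\mathrm{err}|\,du=\operatorname{negl}.$$
Indeed, the errors in (4) and Lemma 2(c) and the term $\gamma^2y$ contribute $\operatorname{negl}\cdot\sigma/h_k$ to $\mathrm{err}$. By (3), the other layers of the same block contribute at most $Q^C\Lambda^{-B/2}$ to its integral.

While $|\mu_k|\le R$, Lemma 4 gives $|\hat w_k-\mu_k|\le C(1+V_k)^{-1/2}$. Dropping the index $k$, we compute
$$\dot\Psi=2\big\langle G-\mu a,\ (\hat w-\mu)\dot a+\mathrm{err}\big\rangle,$$
$$(1+V)\dot\mu=\langle\dot a,G-\mu a\rangle+\langle a,\dot a\rangle(\hat w-\mu)+\langle a,\mathrm{err}\rangle.$$
The first identity bounds the speed of $\sqrt\Psi$ by $C|\dot a|/\sqrt{1+V}+|\mathrm{err}|$. The integral of this bound is at most $C\log Q$ over round $k$, by Lemma 1, and is $o(1)$ afterwards.

Integrating backwards from (8) gives $|\mu|\le\sqrt\Psi\le C\log Q<R$. So the condition $|\mu|\le R$ never fails, and (b) holds. The second identity then shows that the total variation of $\mu$ after round $k$ is at most $CQ^{-\chi-2\eta}\log Q=o(1/M)$. This proves (c). $\square$

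### 3.4 Separation of nearby trajectories

Let $y$ be $K$-good and let $y+\delta$ be another solution of (6). Put $s_j=\langle\nabla S_j(y),\delta\rangle$. At the start of round $k$, that is at level $\sigma_k$, define
$$\beta_k=\frac{s_{k-1}}{V_*},\qquad N_k=Q^\chi\ell_{k-1}\beta_k,\qquad \|\delta\|_k^2=\sum_{i=1}^B\min(2^{i-1},Q^{3\chi})^2\,|\delta^{[k-i]}|^2.$$
The number $\beta_k$ measures the difference between the values of $w_{k-1}$ carried by the two trajectories, and $N_k$ is the corresponding distance in space. We say that $\delta$ *lies in the $k$-th cone* if $\beta_k>0$ and $\|\delta\|_k\le C_1N_k$. Fix $k_0$ with $\Lambda^{k_0}\ge n$.

**Lemma 6.** *Let $C_1$ be a sufficiently large constant, let $Q$ be large, and let $2\le k\le K-k_0$. Suppose that $\delta$ lies in the $k$-th cone and that $|\delta|\le\sigma$ throughout round $k$. Then $\delta$ lies in the $(k+1)$-th cone, and $\beta_{k+1}\ge\kappa M\beta_k/5$.*

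*Proof.* Write $\beta=\beta_k$. In this proof $C$ may depend on $C_1$.

*Step 1: the latent posterior.* Consider any point within distance $\sigma$ of $y$ during round $k$. The bounds of Lemma 5 hold there, with $3/5$ replaced by $3/5-o(1)$. Thus $\alpha_j=1$ for $j\le k$, and $\Sigma_{jj}\le CQ^{-2\chi}$ for $j<k$.

For $j>k$ we have $\sigma/h_j\ge Q^\eta\Lambda^{j-k-1}$ and $|a_j|\le CQ^\chi e^{-\sigma^2/2h_j^2}$. The bound in Lemma 5(a) extends to $j>K$, since then $\sigma/h_j\ge n$. By Lemma 2(a), both $\sum_{j>k}|\log F_{j,\sigma}|$ and $\sum_{j>k}\sigma|\nabla S_j|$ are negligible.

The truncation of $w_k$ also has a negligible effect, because $|\mu_k|\le C\log Q$. Put $\xi=\sin(Mw_{k-1})$. Up to a negligible error in total variation, the law of $w_k$ given the earlier latents is therefore
$$\mathcal N\Big(\frac{S_k+\kappa\xi}{1+V_k},\ \frac1{1+V_k}\Big).$$
Writing $\tau_j=\operatorname{Cov}(\xi,w_j)$ for $j<k$, we obtain
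$$(1+V_k)\Sigma_{kj}=\kappa\tau_j+\operatorname{negl},\qquad (1+V_k)\Sigma_{kk}=1+O\Big(\frac{\kappa^2}{1+V_k}\Big),\qquad |\tau_j|\le CMQ^{-2\chi}.\tag{9}$$

With $w,w'$ independent copies of $w_{k-1}$, we have $\tau_{k-1}=\frac12\mathbb E[(\sin Mw-\sin Mw')(w-w')]$. Since $M^2/V_*=o(1)$, Lemma 4 and a Taylor expansion give $\tau_{k-1}=(\cos(M\mu_{k-1})+o(1))M/V_*$. Hence
$$\tfrac12\le\tau_{k-1}V_*/M\le\tfrac{11}{10}.\tag{10}$$

*Step 2: the equation for $\delta$.* The difference $\delta$ evolves by the Jacobian of (6) averaged over the segment from $y$ to $y+\delta$. From now on $\Sigma$ and $\tau$ denote averages over this segment. They still satisfy the estimates of Step 1.

The Jacobian is bounded by $C$, so $|\delta|\le Q^CN_k$ throughout the round. All points involved lie within $Q^C\sigma_k$ of $y(\sigma_k)$, and $\|\nabla^2g_\omega\|\le\epsilon$. At negligible cost, we may thus freeze the gradients of $G_j$, $j\le k$, at $y(\sigma_k)$. By (4),
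$$\dot\delta=\sigma^2\sum_{i\le k}\Delta_i\nabla S_i+\operatorname{negl}\cdot N_k,\qquad \Delta_i=\sum_{j\le k}\Sigma_{ij}s_j.\tag{11}$$
Layers with index at most $k-B$ are negligible by (3), and we omit them. The remaining layers occupy distinct blocks.

*Step 3: earlier layers barely move.* Let $\delta^\perp$ be $\delta$ with block $k$ removed. The inequalities
$$|\delta^\perp|\le2C_1N_k,\qquad |s_k|\le2(1+V_k)\kappa M\beta\tag{12}$$
hold strictly at the start of the round. For the second one, note that block $k$ has weight $Q^{3\chi}$ in the cone, so
$$|\nabla S_k|\,|\delta^{[k]}(\sigma_k)|\le CQ^{-\chi}\Lambda\beta\le C\beta.\tag{13}$$

Work on an initial part of the round on which (12) holds. For $j<k$ we have $|s_j|\le CQ^{2\chi}\Lambda^{j+1-k}\beta$. Together with Step 1, this gives
$$|\Delta_i|\le C(1+\kappa^2M^2Q^{-2\chi})\beta\le C\beta\qquad(i<k).$$
The integrated contribution of a layer $i<k$ to (11) is therefore at most
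$$CQ^{-2\eta}\Lambda^{i+1-k}N_k.\tag{14}$$
So $\delta^\perp$ changes by $o(N_k)$. The vector $\nabla S_{k-1}$ changes by $o(Q^\chi/\ell_{k-1})$, and hence $s_{k-1}=(1+o(1))V_*\beta$.

*Step 4: the current layer.* By (9), (10), (12) and Step 3,
$$(1+V_k)\Delta_k=s_k+b,\qquad \tfrac12-o(1)\le\frac b{\kappa M\beta}\le\tfrac{11}{10}+o(1).$$
Integrate (11) in block $k$ from $u_k=\log(1/\sigma_k)$, and use Lemma 2(c) and (13). This gives
$$s_k(u)=\int_{u_k}^u\langle a_k(u),\dot a_k(u')\rangle\,\Delta_k(u')\,du'+O(\beta).\tag{15}$$
The kernel is nonnegative, and its total mass is $V_k(u)-\operatorname{negl}$ because $a_k(u_k)$ is negligible. For any constant $b_0\in[0,2\kappa M\beta]$, it follows that
$$(1+V_k)(\Delta_k-b_0)=\int_{u_k}^u\langle a_k(u),\dot a_k(u')\rangle(\Delta_k(u')-b_0)\,du'+\big[b-b_0+O(\beta)\big].$$

By its Neumann series, the solution of a Volterra equation with a bounded nonnegative kernel has the sign of its forcing term, if that sign is constant. The bracket is positive for $b_0=\frac14\kappa M\beta$ and negative for $b_0=\frac32\kappa M\beta$. Hence
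$$\tfrac14\kappa M\beta\le\Delta_k\le\tfrac32\kappa M\beta.$$
With (15) and Step 3, this strictly improves both inequalities in (12). They therefore hold throughout the round.

*Step 5: return to the cone.* At the end of the round $V_k=(1-o(1))V_*$, so (15) gives $\beta_{k+1}\ge\kappa M\beta/5$. In particular $N_{k+1}/N_k\ge\kappa M/(5\Lambda)\to\infty$. Integrating (11) in block $k$ once more, and using $\chi>1$,
$$|\delta^{[k]}(\sigma_{k+1})|\le\tfrac32\kappa M\beta\sum_{q\in\mathcal Q}\frac{\sqrt2\,h_ka^{(q)}(0)}q+o(N_k)\le C_0N_{k+1},$$
where $C_0$ does not depend on $C_1$.

In $\|\cdot\|_{k+1}$, block $k$ has weight $1$ and every other weight has at most doubled. The increment (14) has weight at most $2^{k-i}$, and the negligible errors have weight at most $Q^{3\chi}$. So $\|\delta\|_{k+1}\le C_0N_{k+1}+CN_k\le2C_0N_{k+1}$, and any $C_1\ge2C_0$ works. $\square$

*Proof of Theorem 2.* Regularity is Proposition 1. At level $\sigma_2$ on a good trajectory, Lemma 2(c) gives $|\nabla S_1|\ge Q^\chi/(C\ell_1)$. Let $e=\nabla S_1/|\nabla S_1|$. If $C_1$ is large enough, then for $t>0$ every $\delta$ within distance $ct$ of $te$ lies in the second cone, with $\beta_2\ge ct$.

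For small $t$, let $K$ be the least integer with $ct(\kappa M/5)^{K-k_0-1}>1$. The bound $|\delta(\sigma_k)|\le\sigma_k$ forces $\beta_k<1$. So along any $K$-good trajectory, Lemma 6 implies that $|\delta(\sigma_*)|\ge\sigma_*$ at some level $\sigma_*\in[\sigma_{K+1},\sigma_2]$.

This separation persists. By (4), the Jacobian of (6) is at least $-\frac12I$, so $|\delta(\sigma)|\ge\sqrt{\sigma\sigma_*}$ for $\sigma\le\sigma_*$. By (7), each trajectory moves at most $Q^C\sigma$ after level $\sigma$. Taking $\sigma$ to be a small constant multiple of $\sigma_*$ shows that the two limits are at least $c\Lambda^{-K}$ apart.

The flow from noise level $1$ to level $\sigma_2$ is a fixed bi-Lipschitz map. Take $t$ to be a small constant multiple of $r$, and let $E_r$ be the set of initial points of $K$-good trajectories. This set lies in a fixed ball. Since $p_1$ is bounded, Lemma 5 gives $\operatorname{vol}(E_r)\ge c\,20^{-K}$. Finally,
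$$K=\frac{\log(1/r)}{\log(\kappa M/5)}+O(1),$$
and as $Q\to\infty$,
$$\frac{\log\Lambda}{\log(\kappa M/5)}\to\frac{1+2\eta}{\chi-\eta}<\theta,\qquad \frac{\log20}{\log(\kappa M/5)}\to0.$$
Fixing a large $Q$ completes the proof. $\square$

### 3.5 Lower bound on the Wasserstein error

The distribution $\pi$ is now fixed, and all constants may depend on it. We first check that stopping early has an unavoidable cost.

**Lemma 7.** *If $h_1$ was chosen small enough, then $d_{\rm BL}(p_\gamma,\pi)\ge c\gamma$ for all $\gamma\le1/2$.*

*Proof.* Let $\bar F_k=\mathbb E\,F(\cdot|w_k)$. By Lemma 2(d), the event $|\langle a(0),G\rangle|\ge V_*/2$ has probability at least $1/2$ under $\bar F_k$. Under the uniform law its probability is at most $4/V_*$. So $\bar F_k$ has a Fourier coefficient of modulus at least $2c$ at some nonzero frequency in the finite spectrum of $F$, with $c$ independent of $k$ and $h_1$.

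By lacunarity, $H$ has the same coefficient at a frequency $\xi$ with $|\xi|\asymp1/h_k$. The coefficients of $H$ are bounded by $1$ and lie on a lattice whose spacing tends to infinity as $h_1\to0$. Multiplying by the Gaussian envelope therefore gives $|\int e^{i\xi\cdot x}\,d\pi|\ge c$ for small $h_1$.

Smoothing multiplies this integral by $e^{-\gamma^2|\xi|^2/2}$. Choose $k$ with $h_k\asymp\gamma$, and test against the real and imaginary parts of $e^{i\xi\cdot x}/|\xi|$. $\square$

*Proof of Theorem 1.* We may assume $\theta<1$. Take $\pi$ from Theorem 2, with exponents $\theta_0$ and $\iota$ satisfying $\theta_0+\iota<\theta$. If $c\gamma_1\ge\varepsilon^\theta$, then $\hat v=v^X$ works by Lemma 7. So assume $\gamma_1\le C\varepsilon^\theta$. Let $r$ be a small constant multiple of $\varepsilon$, and put $h=r^{\theta_0}$.

*Choice of a test function.* Let $\phi(x)=h\cos(\omega\cdot x/h+\omega_0)$, with $\omega$ uniform in the unit ball and $\omega_0$ a uniform phase. Then $\phi$ is 1-Lipschitz, and $\mathbb E|\phi(x)-\phi(x')|\ge ch$ whenever $|x-x'|\ge h$. By Theorem 2, there is a realisation for which $f=\phi\circ T$ satisfies
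$$\int_{E_r}\int_{|z'-z|\le r}|f(z)-f(z')|\,dz'\,dz\ge c\,h\,r^d\operatorname{vol}(E_r).\tag{16}$$

Let $m$ be a smooth even probability density supported in the unit ball. Put $m_s=s^{-d}m(\cdot/s)$ and $f_s=f*m_s$. The function $f_s$ is $Ch/s$-Lipschitz. If $s$ is a large constant multiple of $r$, then $f_s$ accounts for at most half of the right side of (16). For a fixed ball $\mathcal B$, it follows that
$$\int_{\mathcal B}|f-f_s|\ge cr^{\theta_0+\iota}.$$

On bounded sets, $|T(z)-T(z')|\le\gamma^{1-\lambda}|z-z'|+C\gamma$ for every $\gamma\le1$. So $T$ is $1/\lambda$-Hölder there, and $|f-f_{s_0}|\le Cr^2$ on $\mathcal B$ for $s_0=r^{2\lambda}$. Put
$$\zeta_\varrho=\big(\mathbf 1_{\mathcal B}\operatorname{sign}(f_s-f_{s_0})\big)*(xm_\varrho).$$
Since $\varrho\,\partial_\varrho m_\varrho=-\operatorname{div}(xm_\varrho)$,
$$\int_{\mathcal B}|f_s-f_{s_0}|=-\int_{s_0}^s\Big(\int f\operatorname{div}\zeta_\varrho\Big)\frac{d\varrho}\varrho.$$
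Hence for some $\varrho\le s$, the field $\zeta=\zeta_\varrho$ satisfies
$$\Big|\int f\operatorname{div}\zeta\Big|\ge\frac{cr^{\theta_0+\iota}}{\log(1/r)},\qquad |\zeta|\le\varrho,\qquad |\nabla\zeta|\le C,\qquad |\nabla^2\zeta|\le\frac C\varrho.\tag{17}$$
It is smooth and supported in a fixed ball.

*Choice of the learned field.* For a small constant $c_2$ and $\tau\in[0,1]$, let
$$p^\tau=p_1+\tau c_2\operatorname{div}\zeta,\qquad b^\tau=-c_2\zeta/p^\tau.$$
Then $p^\tau$ is a probability density, bounded below on the support of $\zeta$, and $\partial_\tau p^\tau+\operatorname{div}(p^\tau b^\tau)=0$. By (17), $|b^\tau|\le Cr$ and $|\nabla b^\tau|\le Cc_2$.

Fix a smooth function $\tau(\gamma)\in[0,1]$ equal to $0$ near $\gamma=1$ and to $1$ for $\gamma\le1/2$. With $\gamma=\gamma_t$, set
$$\hat v(\cdot,t)=v^X(\cdot,t)+\frac{d\,\tau(\gamma_t)}{dt}\,\big(\nabla T_\gamma\,b^{\tau(\gamma)}\big)\circ T_\gamma^{-1}.$$
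For $\gamma\in[1/2,1]$, the maps $T_\gamma$ form a fixed smooth family of diffeomorphisms. The added term is therefore bounded by $Cr\le\varepsilon$ and is $Cc_2|\dot\gamma_t|$-Lipschitz. By (1), $v^X\in\mathcal V_{\max(1,\lambda'-1)}$, so $\hat v\in\mathcal V_{\lambda-1}$ when $c_2$ is small.

The flow of $\hat v$ is the flow of $b^\tau$ followed by $T_\gamma$. Thus $\hat\pi$ is the image of $p_1+c_2\operatorname{div}\zeta$ under $T_{\gamma_1}$, and
$$\int\phi\,d\hat\pi-\int\phi\,d\pi=c_2\int f\operatorname{div}\zeta+O(\gamma_1).$$
By (17) and $\theta_0+\iota<\theta$, this has modulus at least $\varepsilon^\theta$ for small $\varepsilon$. $\square$

The example can also be given a smooth positive density, if it is allowed to depend on $\varepsilon$. Replace all layers beyond a sufficiently large index by $1$, with $\alpha_k=\Gamma_k=0$. The estimates above and the dimension are unchanged.

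## 4 Application to the comparison of ODE and SDE samplers

BDD suggest that noise in the sampler suppresses the divergence of paths. Theorem 1 gives a quantitative form of this within their own class.

**Corollary 1.** *Take $\pi$ and $\hat v$ from Theorem 1, with $\gamma_1\le\varepsilon$. Let $\hat\pi^{\rm SDE}$ be the law at time $1$ of*
$$dY_t=2\hat v(Y_t,t)\,dt+\sqrt{2\gamma_t|\dot\gamma_t|}\,dW_t,\qquad Y_0\sim p_1.$$
*Then $d_{\rm BL}(\hat\pi^{\rm SDE},\pi)\le(3+\sqrt d)\,\varepsilon$, whereas $d_{\rm BL}(\hat\pi,\pi)\ge\varepsilon^\theta$.*

*Proof.* With $v^X$ in place of $\hat v$, this SDE has marginals $p_{\gamma_t}$. The two drifts differ by at most $2\varepsilon$, and only at times when $\gamma_t|\dot\gamma_t|\ge1/4$. Girsanov's theorem bounds the relative entropy of the path laws by $4\varepsilon^2$. Conclude by Pinsker's inequality and $W_1(p_{\gamma_1},\pi)\le\sqrt d\,\gamma_1$. $\square$

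## 5 Conclusion

For λ-regular data with $\lambda>2$, a velocity error of order $\delta^\lambda$ is enough for the probability flow ODE to reach accuracy $\delta$. We have shown that an error of order $\delta^p$ is not enough for any $p<\lambda-1$, even for a fixed distribution and an error measured in the uniform norm.

The alignment that BDD considered unlikely can therefore occur. In our example, perturbations grow at an average rate arbitrarily close to $\lambda-2$ per unit of $\log(1/\gamma)$, while the largest eigenvalue permits at most $\lambda-1$.

The result has three limitations. We have not located the optimal exponent inside $[1/\lambda,1/(\lambda-1)]$. Our distribution has Gaussian tails, which (2) allows, and we have not constructed a compactly supported version. Finally, its dimension is independent of $\varepsilon$ but extremely large, so the example does not describe typical data. It shows that a substantially better exponent needs an assumption beyond λ-regularity and a Lipschitz learned field.

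## A Proof of Lemma 2

In this appendix, constants may depend on $Q$ but not on $n,x,\sigma,w$. We extend $a(0)$ by zeros to a vector in $\mathbb R^\Omega$.

**Definition of the layer.** Fix a smooth $\psi:\mathbb R^\Omega\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Fix a smooth odd function $\varsigma$ with $\varsigma(s)=s$ on $[-1,1]$, whose derivative is compactly supported and takes values in $[0,1]$. For $g\in\mathbb R^\Omega$, put $s=n^{-1/8}\langle a(0),g\rangle$ and
$$\Gamma(g)=n^{1/8}\varsigma(s)\psi(n^{-1/4}g),\qquad \alpha(g)=\varsigma'(s)\psi(n^{-1/4}g),\qquad U(g)=w\Gamma(g)-\tfrac12w^2V_*\alpha(g)^2.$$
Direct differentiation gives
$$\nabla U=w\alpha\,a(0)+O(n^{-1/8}),\qquad \nabla^2U=O(n^{-1/8}).\tag{18}$$
We first take $F$ to be $e^{U(\mathbf G)}$ divided by its mean.

Let $Y=x+\sigma Z$ and $\bar g=\mathbb E\,\mathbf G(Y)$, so that $\bar g_\omega=e^{-\sigma^2\omega^2/2}g_\omega(x)$. Define $\alpha(x,\sigma)=\alpha(\bar g)$ and $\Gamma(x,\sigma)=\Gamma(\bar g)$. Since $\langle a(0),\bar g\rangle=S_\sigma(x)$, we have $|\Gamma|\le|S_\sigma|$.

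Put $m_\omega=n^{-1}\sum_i\cos(\omega x_i)$. Part (c) follows from the definitions and the identity $\langle\nabla g_q,\nabla g_{q'}\rangle=qq'(m_{q-q'}-m_{q+q'})$.

**Empirical moments where $\alpha\neq0$.** Suppose $\alpha(x,\sigma)\ne0$. Then $e^{-\sigma^2\omega^2/2}|m_\omega|\le Cn^{-1/4}$ for all $\omega\in\Omega$. For $\omega=|q\pm q'|\neq0$ we have $\omega^2\le2(q^2+q'^2)$ and $|m_\omega|\le1$, so
$$e^{-\sigma^2(q^2+q'^2)/2}|m_\omega|\le\big(e^{-\sigma^2\omega^2/2}|m_\omega|\big)^{1/2}\le Cn^{-1/8}.$$
Let $\varphi(y)=\sqrt2\sum_qa^{(q)}(0)\cos(qy)$, so that $S_0(x)=n^{-1/2}\sum_i\varphi(x_i)$. Expanding products of sines and cosines gives
$$\operatorname{Var}S_0(Y)=\frac1n\sum_i\big[P_\sigma(\varphi^2)-(P_\sigma\varphi)^2\big](x_i)=V_*-V+O(n^{-1/8}),\tag{19}$$
$$|\nabla S_\sigma|^2=\sum_qq^2(a^{(q)})^2+O(n^{-1/8}).\tag{20}$$

**The smoothed layer.** The vector $\zeta=\mathbf G(Y)-\bar g$ is a sum of $n$ independent centred terms of size $O(n^{-1/2})$, so it is uniformly sub-Gaussian. By (18), the increment $U(\bar g+\zeta)-U(\bar g)$ is bounded in modulus by $C|\zeta|$ and equals
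$$w\alpha\langle a(0),\zeta\rangle+O\big(n^{-1/8}(1+|\zeta|^2)\big).$$
For bounded $t$, Taylor expansion of each summand gives $\log\mathbb Ee^{t\langle a(0),\zeta\rangle}=\frac12t^2\operatorname{Var}S_0(Y)+O(n^{-1/2})$. Together with (19),
$$\log\mathbb E\,e^{U(\mathbf G(Y))}=w\Gamma-\tfrac12w^2\alpha^2V+O(n^{-1/8}).$$
Letting $\sigma\to\infty$ shows that the normalising constant of $F$ is $1+O(n^{-1/8})$.

Let $\mathbb E^*$ denote expectation after reweighting the law of $Y$ by $F(Y)$. The normalised weight has bounded moments of every order. We have
$$\nabla\log F_\sigma=\mathbb E^*\nabla\log F(Y),\qquad \nabla^2\log F_\sigma=\mathbb E^*\nabla^2\log F(Y)+\operatorname{Cov}^*(\nabla\log F(Y)).$$
By (18) and $\|\nabla^2g_\omega\|=O(n^{-1/2})$,
$$\nabla^2\log F=O(n^{-1/8}),\qquad \nabla\log F(Y)=w\alpha(\bar g)\nabla S_0(Y)+O\big(n^{-1/8}(1+|\zeta|)\big).$$
For a unit vector $e$, the variable $\langle e,\nabla S_0(Y)\rangle=n^{-1/2}\sum_ie_i\varphi'(Y_i)$ has mean $\langle e,\nabla S_\sigma(x)\rangle$ and fourth central moment $O(n^{-2})$. By the Cauchy–Schwarz inequality, all three left sides in (a) are therefore $O(n^{-1/8})$. With (20), this proves (a) and (b) for $\sigma\le\log n$.

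For $\sigma\ge\log n$, the periodic heat kernel, normalised to have mean one, is $1+O(e^{-c\sigma^2})$ in $C^2$. The same holds for $F_\sigma$, because $F$ is nonnegative with mean one. The quantities $S_\sigma$, $\nabla S_\sigma$ and $V$ are also $O(e^{-c\sigma^2})$. This proves (a) and (b) in the remaining range.

**Finite spectrum and part (d).** Replace $F$ by a Fejér mean of high order. This preserves positivity and the mean, and approximates $F$ arbitrarily well in $C^2$, uniformly in $w$. The estimates for $\sigma\le\log n$ survive, and the argument for $\sigma\ge\log n$ is unchanged.

Under the uniform law, $\mathbf G$ converges to a standard Gaussian vector by the central limit theorem. Where $\mathbf G$ is bounded, we have shown that
$$F_\sigma=\exp\big(w\langle a(\sigma),G\rangle-\tfrac12w^2V+O(n^{-1/8})\big)$$
uniformly in $w$ and $\sigma$. Without the error term, this is the likelihood ratio of a Gaussian shift by $wa(\sigma)$. These shifts are bounded and $F_\sigma$ has mean one, so (d) follows. $\square$

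## B Proof of Lemma 3

In this appendix, constants may depend on $n$ and on the family $F$, but not on $B$. The measure $H(\cdot|w)$ is a product over blocks, so consider a single block. Its successive layers differ in scale by the factor $D=\Lambda^B$.

Given $\sigma$, call a layer *coarse* if $h_k\ge D^{1/2}\sigma$ and *fine* if $h_k<D^{-1/2}\sigma$. At most one layer is neither. Call it $F_\circ$, with $F_\circ=1$ if there is none, and let $A$ be the product of the coarse layers.

Since $F$ is a trigonometric polynomial bounded below, $|F(x+z)/F(x)-1|\le e^{C|z|}-1$ for real $x$ and complex $z$. Consequently,
$$|A(x+z)/A(x)-1|\le\exp(CD^{-1/2}|z|/\sigma)-1.$$
For $|z|\le\sigma$ and any frequency $\xi$, a shift of contour then gives
$$\begin{aligned}P_\sigma(Ae^{i\xi\cdot})(x+z)&=e^{i\xi\cdot(x+z)-\sigma^2|\xi|^2/2}\;\mathbb E\,A(x+z+\sigma Z+i\sigma^2\xi)\\&=A(x)\,e^{i\xi\cdot(x+z)-\sigma^2|\xi|^2/2}\big(1+O(D^{-1/2}e^{\sigma|\xi|})\big).\end{aligned}$$

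Expand the product of $F_\circ$ and finitely many fine layers in a Fourier series. Consider the terms whose finest nonconstant factor comes from the $j$-th fine layer. By lacunarity they satisfy $\sigma|\xi|\ge cD^{j-1/2}$, and their coefficients have total modulus at most $C^{j+1}$. Summing over all terms and passing to the weak limit shows that the smoothed block, evaluated at $x+z$, equals
$$A(x)\big(P_\sigma F_\circ(x+z)+O(D^{-1/2})\big).$$

The product of the separately smoothed layers has the same form. Indeed, a smoothed coarse layer at $x+z$ is within a factor $1+O(\sigma/h_k)$ of its unsmoothed value at $x$, and a smoothed fine layer is $1+O(e^{-c\sigma^2/h_k^2})$.

The function $P_\sigma F_\circ(x+z)$ is bounded by $C$ for $|z|\le\sigma$ and is at least $1/C$ at $z=0$. It is therefore bounded away from zero for $|z|\le c\sigma$. On this complex ball, the ratio of the smoothed block to the product of its smoothed layers is holomorphic and equals $1+O(D^{-1/2})$.

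Cauchy's estimates bound the logarithm of this ratio, and its first two derivatives scaled by $\sigma$ and $\sigma^2$, by $CD^{-1/2}$. Summing over the blocks gives $CB\Lambda^{-B/2}$, which is at most $\epsilon$ for large $B$. $\square$
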